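# Bayesian Optimization from Human Feedback: Near-Optimal Regret at Every Utility Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization from human feedback (BOHF), a learner maximizes an unknown utility while observing only noisy pairwise comparisons. Kayal et al. (2025) bounded the regret after $T$ comparisons by $\tilde O(\sqrt{\Gamma(T)T})$, where $\Gamma$ is the maximum information gain. That rate is the same for easy and hard utilities. Under the same assumptions, we give an algorithm whose regret is governed by a complexity $\Psi_f$ of the actual utility $f$. Its guarantee implies the earlier one and can be polynomially smaller. For every kernel and every utility, we also prove a local minimax lower bound, over a constant multiple of the norm ball, that matches up to logarithmic factors and an additive term independent of $T$.

For a Matérn kernel with smoothness $\nu\ge2$ in dimension $d$, and a utility with a nondegenerate maximum, the regret bound falls from $\tilde O(T^{(\nu+d)/(2\nu+d)})$ to $O(\sqrt{T\log T})$. The number of comparisons needed for accuracy $\xi$ falls from $\tilde O(\xi^{-2-d/\nu})$ to $\tilde O(\xi^{-\nu/(\nu-1)})$. Both exponents are optimal.

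## 1 Introduction

People often find it easier to choose between two options than to score them. BOHF models optimization in this situation. The learner repeatedly proposes two actions and is told which is preferred, with a probability determined by a latent utility $f$ in a reproducing kernel Hilbert space (RKHS).

The MR-LPF algorithm of Kayal et al. (2025) has regret $\tilde O(\sqrt{\Gamma(T)T})$ once $T$ exceeds a threshold $T_0$. Even with scalar observations, this rate is nearly optimal in the worst case (Scarlett et al., 2017; Ma and Scarlett, 2026). For Matérn kernels, however, the worst case is a flat utility with a hidden bump, and the resulting bound approaches $T$ as the dimension grows. We ask how much regret is necessary at a given utility, and whether one algorithm can attain that amount at all utilities.

We answer both questions through a linear program. Its value $c_f(\epsilon)$ is the least cost of comparisons that measure the $\epsilon$-optimal actions to accuracy of order $\epsilon$.

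- One algorithm, which knows neither $f$ nor $T$, has regret of order $\max_\epsilon\min\{T\epsilon,c_f(\epsilon)\}$, up to logarithms and the length of a pilot round (Theorem 4.1). This implies the guarantee of MR-LPF (Corollary 4.2).
- Every algorithm, even one designed for $f$, incurs this much regret at a utility close to $f$ (Theorem 4.3).
- For sample complexity, the corresponding lower bound holds at $f$ itself (Theorem 4.5).
- For Matérn kernels we evaluate these quantities explicitly (Proposition 4.6 and Corollary 4.7).

| Setting (logarithms omitted) | Kayal et al. (2025) | This paper |
|---|---|---|
| Regret, any kernel | $\sqrt{\Gamma(T)T}$ | $\max_\epsilon\min\{T\epsilon,c_f(\epsilon)\}$ |
| Regret, Matérn $\nu\ge2$, nondegenerate maximum | $T^{(\nu+d)/(2\nu+d)}$ | $\sqrt T$ |
| Samples, same setting | $\xi^{-2-d/\nu}$ | $\xi^{-\nu/(\nu-1)}$ |
| Lower bound | informal, worst case | proved, for each utility |

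### 1.1 Related Work

Before MR-LPF, Xu et al. (2024) obtained regret $\tilde O((\Gamma(T)T)^{3/4})$. Pásztor et al. (2024) obtained $\tilde O(\kappa^2\Gamma(T)\sqrt T)$, where $\kappa$ measures the saturation of the link function. More recently, Ben Yahmed et al. (2026) treated general utility classes and confined $\kappa$ to a lower-order term. For kernels they bound their leading term through $\Gamma(T)$, which does not reflect the shape of $f$ near its maximum.

#### 1.1.1 Conventional BO

Elimination in rounds was used for kernel bandits by Li and Scarlett (2022). The closest instance-dependent analysis is that of Shekhar and Javidi (2022), for Matérn kernels with scalar feedback. Their lower bound packs near-optimal regions at radius $\epsilon^{1/\nu}$, whereas their upper bound uses radius $\epsilon^{1/\min(1,\nu)}$. Proposition 4.6 has radius $\epsilon^{1/\nu}$ on both sides.

Wang et al. (2019) gave local minimax rates for simple regret in Hölder classes, and Potfer and Perchet (2026) gave instance-dependent bounds for Lipschitz bandits. The exponent $\nu/(\nu-1)$ is known for strongly concave functions with scalar feedback (Polyak and Tsybakov, 1990). Here it follows from a general theorem, without concavity.

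#### 1.1.2 Structured and Logistic Bandits

Our program is a finite-accuracy version of that of Graves and Lai (1997). Lattimore and Szepesvári (2017) showed that optimal algorithms may have to play actions known to be suboptimal. We take from Wagenmaker et al. (2021) the idea of pricing an action at its estimated gap plus $\epsilon$, and of running a design only when it is affordable. Their bounds are for linear bandits and depend on the dimension. Wagenmaker and Foster (2023) study when the asymptotic Graves–Lai rate is reached in finite time.

Instance-dependent designs for pure exploration appear in Fiez et al. (2019). Camilleri et al. (2021) extend them to kernels using random sampling and robust means. A warm-up followed by Fisher-weighted designs is used for linear logistic bandits by Jun et al. (2021) and Mason et al. (2022). Our contribution is a characterization from both sides, at finite horizons, for arbitrary kernels under preference feedback.

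## 2 Preliminaries and Problem Formulation

### 2.1 BOHF Framework

The action set $\mathcal X$ is finite, as the bound of Kayal et al. also requires. Section 4.1 treats continuous domains by a grid. For a function $g$ and a pair $z=(x,x')$, write

$$g(z)=g(x)-g(x'),\qquad \operatorname{osc}(g)=\max_z|g(z)|,\qquad \Delta_g(x)=\max g-g(x).$$

At step $t$ the learner plays a *duel* $z_t\in\mathcal X^2$. It observes a Bernoulli variable with mean $\mu(f(z_t))$, where $\mu(s)=1/(1+e^{-s})$. With $\rho=\mu-\frac12$, the regret is

$$R_f(T)=\sum_{t\le T}r_f(z_t),\qquad r_f(x,x')=\tfrac12\big[\rho(\Delta_f(x))+\rho(\Delta_f(x'))\big].$$

This is the regret used by Kayal et al. Fix a maximizer $x^\star$ of $f$, and let $\mathcal X_\epsilon=\{x:\Delta_f(x)\le\epsilon\}$.

On $[0,\infty)$ the function $\rho$ is increasing, concave and subadditive. We use

$$\tfrac15\min(s,1)\le\rho(s)\le\min(s/4,1/2)\quad(s\ge0),\qquad \dot\mu(s)\le e^{|s-s'|}\dot\mu(s').\tag{1}$$

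For $\epsilon\le4$ and $z\in\mathcal X_\epsilon^2$, we also have $\dot\mu(f(z))\ge1/60$ and $r_f(z)\le\epsilon$.

### 2.2 Assumptions and Complexity Measures

**Assumption 2.1.** The utility satisfies $\|f\|\le B$ in the RKHS of a known kernel $k\le1$. The learner knows $B$ and a number $\kappa\ge\max_z1/\dot\mu(f(z))$.

MR-LPF takes the same inputs, and $\kappa=2+2e^{2B}$ is always valid. Let $\psi(x,x')=k(\cdot,x)-k(\cdot,x')$ and

$$\Gamma_\lambda(T)=\max_{z_1,\dots,z_T}\tfrac12\log\det\big(I+\lambda^{-1}[\langle\psi(z_s),\psi(z_t)\rangle]_{s,t}\big),\qquad C_\lambda=\frac8{\log(1+4/\lambda)}.$$

For $0<\epsilon\le4$, consider the perturbations that disturb the ranking of the $\epsilon$-optimal actions:

$$\mathcal A_f(\epsilon)=\big\{u:\ \|u\|\le48B,\ \operatorname{osc}(u)\le24,\ u(z)>4\epsilon\text{ for some }z\in\mathcal X_\epsilon^2\big\}.$$

An allocation $w:\mathcal X^2\to[0,\infty)$ *resolves scale $\epsilon$* if

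$$I_f(w,u):=\sum_z w(z)\,\dot\mu(f(z))\,u(z)^2\ge1\qquad\text{for all }u\in\mathcal A_f(\epsilon).$$

Minimizing over all such allocations, define

$$c_f(\epsilon)=\min_w\sum_zw(z)\big(r_f(z)+\epsilon\big),\qquad m_f(\epsilon)=\min_w\sum_zw(z).$$

The minima exist because the feasible set is nonempty and closed, and the costs are positive. An allocation may use any pair, including pairs of poor actions.

Finally, put $\epsilon_j=2^{3-j}$ and $J=\lceil\log_2(8T)\rceil$, so that $1/(2T)<\epsilon_J\le1/T$. The complexity of $f$ is

$$\Psi_f(T,\ell)=\max_{1\le j\le J}\min\{T\epsilon_j,\ \ell\,c_f(\epsilon_j)\}.$$

Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

### 2.3 Preference Function Prediction

To *probe* a pair $z$, duel it until both outcomes have appeared. Let $L_1$ and $L_0$ be the lengths of the initial runs of ones and of zeros, so that exactly one of them is positive. The probe returns

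$$Y=H_{L_1}-H_{L_0},\qquad H_m=\sum_{i=1}^m1/i.$$

This is an unbiased estimate of $f(z)$. It is a form of inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020).

Let $\mathcal K\subset\mathbb R^{\mathcal X}$ be compact, convex and symmetric. Let $Z\subset\mathcal X^2$ and $\zeta>0$. A design $n:\mathcal X^2\to[0,\infty)$ is *$(\mathcal K,Z,\zeta)$-admissible* if

$$\|u\|_n^2:=\sum_zn(z)u(z)^2\ge1\quad\text{whenever }u\in\mathcal K\text{ and }u(a)>\zeta\text{ for some }a\in Z.$$

For such a design and each $a\in Z$, Appendix C gives weights $\alpha_a:\mathcal X^2\to\mathbb R$ with

$$\max_{u\in\mathcal K}\Big|u(a)-\sum_zn(z)\alpha_a(z)u(z)\Big|+\|\alpha_a\|_n\le\zeta.\tag{2}$$

This is the duality behind minimax linear estimation (Donoho, 1994).

The procedure **Estimate** takes an admissible design, a center $g_0$, a number $v$, positive prices $p(z)$ per duel, a budget $Q$ and an integer $\ell$. It repeats the following experiment $\ell$ times. Draw independent $N_z\sim\mathrm{Poisson}(16v\,n(z))$, probe each pair $z$ exactly $N_z$ times, and output

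$$g_0(a)+\frac1{16v}\sum_z\alpha_a(z)\sum_{i\le N_z}\big(Y_{z,i}-g_0(z)\big),\qquad a\in Z.\tag{3}$$

If the next duel would take the total price of a repetition above $Q$, that repetition stops and outputs zeros. The prediction $\hat h(a)$ is a median of the $\ell$ outputs.

## 3 Algorithm Description

We call the algorithm Multi-Round Learning with Priced Designs (MR-LPD). Like MR-LPF, it keeps a shrinking set $\mathcal M_j$ of candidate maximizers. Eliminated actions, however, remain available for duels, at a price that records when they were eliminated.

Before running a design, the algorithm plays a surviving action for a time proportional to the design's price. This makes knowledge of the horizon unnecessary.

For $\delta\in(0,1)$ and $j\ge0$, let $\ell_j=\lceil8\log(|\mathcal X|^2(j+1)(j+2)/\delta)\rceil$.

**Algorithm 1 (MR-LPD).**

*Pilot round.*

1. Take a $(\{\|u\|\le B\},\mathcal X^2,\frac12)$-admissible design of least total mass, and call this mass $n_0$.
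2. Run Estimate with $g_0=0$, $v=4+\log^2\kappa$, unit prices, budget $Q_0=128v\kappa n_0$ and $\ell_0$ repetitions. Call the result $\hat h_0$.
3. Choose $f_0$ with $\|f_0\|\le B$ and $|f_0(z)-\hat h_0(z)|\le\frac12$ for all $z$. Set
$$\mathcal M_1=\{x:\Delta_{f_0}(x)\le2\},\qquad\mathcal K=\{u:\|u\|\le2B,\ \operatorname{osc}(u)\le1\}.$$

*Round $j=1,2,\dots$*

4. Set $b_j(x)=\epsilon_i$, where $i\le j$ is the largest index with $x\in\mathcal M_i$. Set $b_j(x)=4$ if $x\notin\mathcal M_1$. The prices are $p_j(x,x')=b_j(x)+b_j(x')$.
5. Take a $(\mathcal K,\mathcal M_j^2,\epsilon_j/6)$-admissible design minimizing $\sum_zn(z)p_j(z)/\dot\mu(f_0(z))$. Let $Q_j$ be $1800$ times the minimum.
6. Pick $x\in\mathcal M_j$ and play $(x,x)$ for $\lfloor\ell_jQ_j/\epsilon_j\rfloor+1$ steps.
7. Run Estimate with this design, $g_0=f_0$, $v=5$, prices $p_j$, budget $Q_j$ and $\ell_j$ repetitions. Call the result $\hat h_j$.
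8. Set $\mathcal M_{j+1}=\{x\in\mathcal M_j:\hat h_j(x',x)\le\epsilon_j/3\text{ for all }x'\in\mathcal M_j\}$.

If $f_0$ does not exist or a candidate set is empty, the algorithm plays arbitrarily. This can happen only after an estimate has failed. The pilot lasts at most

$$\tau=128\,\kappa(4+\log^2\kappa)\,n_0\ell_0$$

steps, a number that does not depend on $T$.

## 4 Analysis of MR-LPD

**Theorem 4.1 (Regret bound for MR-LPD).** Under Assumption 2.1, with probability at least $1-\delta$, simultaneously for all $T\ge1$,

$$R_f(T)\le\tau+8+C\sum_{j\ge1}\min\{T\epsilon_j,\ \ell_jc_f(\epsilon_j)\}.\tag{4}$$

In particular, $R_f(T)\le\tau+C+CJ\,\Psi_f(T,\ell_J)$.

If the maximizer is unique, then $c_f(\epsilon)=0$ below the smallest positive gap, so (4) stays bounded as $T$ grows. With no condition on the gaps, we recover the worst-case rate.

**Corollary 4.2.** On the same event, for all $T\ge1$ and $\lambda>0$,

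$$R_f(T)\le\tau+C+C\Big(B+\sqrt{\ell_J/\lambda}\Big)\sqrt{C_\lambda\Gamma_\lambda(T)\,T}.$$

Moreover, $\tau\le C\sqrt{T_0}$, where $T_0$ is the threshold in Theorem 4.1 of Kayal et al. (2025).

Thus, whenever their theorem applies, our pilot is at most a constant times as long as the first round of MR-LPF. Their leading term has the same form, multiplied by a number of rounds of order $\log\log T$. Here $\log\log T$ enters only additively, inside $\ell_J$.

A regret lower bound cannot concern $f$ alone, because always playing $x^\star$ has no regret at $f$. We therefore compare $f$ with nearby utilities. Let $\operatorname{dist}(f,g)$ be the least $\eta\ge0$ such that

$$\frac{\Delta_f(x)}{J+4}-\eta\le\Delta_g(x)\le2\Delta_f(x)+\eta\qquad\text{for all }x.$$

**Theorem 4.3 (Local minimax lower bound).** Fix any kernel, any $f$ in its RKHS, $T\ge1$ and $\delta\le2^{-8}$. Suppose that $\Psi=\Psi_f(T,\log(1/\delta))\ge C$. For every algorithm, which may depend on $f$, there are $t\le T$ and $g$ with $\|g-f\|\le144B$ such that

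$$\mathbb P_g\big(R_g(t)\ge c\Psi+c\,t\operatorname{dist}(f,g)\big)>\delta.$$

The second term makes the bound local: the distance from $f$ to $g$ is at most a constant times the algorithm's own average regret at $g$. Consequently, any guarantee of the form $R_g(t)\le U+ct\operatorname{dist}(f,g)$, valid with probability $1-\delta$ for all these $g$ and $t$, must have $U\ge c\Psi$. Apart from $\tau+C$, the regret of MR-LPD at $f$ is within a factor $CJ\ell_J/\log(1/\delta)$ of the best such $U$.

An additive term exponential in $B$ cannot be avoided in a bound of the form (4).

**Proposition 4.4.** For all large $B$, there is a linear kernel on four actions with two utilities $f_\pm$ of norm at most $B$ such that $c_{f_\pm}\equiv0$. Nevertheless, at a suitable horizon, every algorithm has regret at least $ce^{B/40}/B$ with probability at least $1/4$ on one of them.

### 4.1 Sample Complexity and Simple Regret

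Call an action $\hat x$ *$\xi$-good* for $f$ if $\mathbb P(x^\star\succ\hat x)-\frac12=\rho(\Delta_f(\hat x))\le\xi$. To find one, run MR-LPD with unit prices and without Step 6. Stop after the last round with $\epsilon_j>4\xi$, and return any surviving action.

**Theorem 4.5.** Let $0<\xi<1/2$.

(a) With probability at least $1-\delta$, this procedure returns a $\xi$-good action after at most
$$\tau+C\sum_{j\ge1:\ \epsilon_j>4\xi}\ell_j\,m_f(\epsilon_j)$$
duels.

(b) Let $\delta\le1/16$. Suppose that, for every $g$ with $\|g-f\|\le48B$, an algorithm halts almost surely and returns a $\xi$-good action with probability at least $1-\delta$. Then its expected number of duels at $f$ is at least $c\log(1/\delta)\,m_f(\epsilon)$ for every $\epsilon\in(20\xi,4]$.

We now specialize to the Matérn kernel with smoothness $\nu>0$ on $\mathcal X\subset[0,1]^d$. In the next two statements, constants may depend on $\nu$, $d$, $B$ and the length scale, but not on $\mathcal X$. Let $N_f(\epsilon)$ be the largest size of an $\epsilon^{1/\nu}$-separated subset of $\mathcal X_\epsilon$.

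**Proposition 4.6.** For every $f$ and $0<\epsilon\le4$,

$$\frac{c\,(N_f(\epsilon)-C)}\epsilon\le\epsilon\,m_f(\epsilon)\le c_f(\epsilon)\le\frac{C\,N_f(\epsilon)}\epsilon.$$

Hence $N_f(\epsilon)=O(\epsilon^{-\alpha})$ gives regret $\tilde O(T^{(1+\alpha)/(2+\alpha)})$. The rate of Kayal et al. corresponds to the largest possible exponent, $\alpha=d/\nu$.

**Corollary 4.7.** Let $f$ satisfy Assumption 2.1 on $[0,1]^d$. Suppose that, for an interior point $x^\circ$ and constants $a,A>0$,

$$a\|x-x^\circ\|^2\le f(x^\circ)-f(x)\le A\|x-x^\circ\|^2\qquad\text{for all }x\in[0,1]^d.$$

Set $\alpha=d\max(1/\nu-1/2,0)$. Set $\beta=2+\alpha$ if $\nu\le2$, and $\beta=\nu/(\nu-1)$ if $\nu\ge2$. Let $\mathcal X$ be a regular grid with mesh of order $\underline\epsilon^{\,\max(1,1/\nu)}$. Then, for all sufficiently small $\epsilon\ge\underline\epsilon$,

$$c_f(\epsilon)\asymp\epsilon^{-1-\alpha},\qquad m_f(\epsilon)\asymp\epsilon^{-\beta},$$

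with constants that also depend on $a$, $A$ and $x^\circ$. In particular:

- With $\underline\epsilon=1/(2T)$ and $\delta=1/T$, the regret is $O\big(T^{\frac{1+\alpha}{2+\alpha}}(\log T)^{\frac1{2+\alpha}}\big)$. The lower bound of Theorem 4.3 has the same order.
- With $\underline\epsilon=\xi$, the sample complexity is $O(\xi^{-\beta}\log\frac1{\xi\delta})$. The lower bound of Theorem 4.5 has order $\xi^{-\beta}\log\frac1\delta$.

**Remark 4.8.** For $\nu>2$, the proof shows that a resolving allocation supported on $\mathcal X_\epsilon^2$ needs mass of order $\epsilon^{-2}$. The better exponent $\nu/(\nu-1)$ comes from dueling eliminated actions.

The squared exponential RKHS embeds continuously in every Matérn RKHS. For that kernel, the same upper bounds therefore give regret $O(\sqrt{T\log T})$ and, at fixed $\delta$, sample complexity $\xi^{-1-o(1)}$.

**Remark 4.9.** For a general kernel, the lower bounds use a ball larger than that of Assumption 2.1 by a constant factor. Their constants are universal but very poor.

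For Matérn kernels, the enlargement is unnecessary when $\|f\|<B$. The proofs of the lower bounds, and of the estimates for $c_f$ and $m_f$, never use $\|f\|\le B$. They can therefore be applied with $B$ replaced by $(B-\|f\|)/144$.

### 4.2 Confidence Intervals and Proofs

**Theorem 4.10 (Confidence bounds).** Run Estimate with a $(\mathcal K,Z,\zeta)$-admissible design $n$. Suppose that

$$f-g_0\in\mathcal K,\qquad v\ge4+\operatorname{osc}(f-g_0)^2,\qquad Q\ge128v\sum_z\frac{n(z)p(z)}{\dot\mu(f(z))}.$$

Then the total price is at most $\ell Q$. With probability at least $1-|Z|e^{-\ell/8}$, we have $|\hat h(a)-f(a)|\le\zeta$ for all $a\in Z$.

A probe has bounded variance and uses at most $1/\dot\mu(f(z))$ duels on average. Up to a constant, it thus extracts the full Fisher information of every pair, however saturated. This is why $\kappa$ does not multiply the main term of (4).

Appendix A collects facts about kernels. Appendix B proves the upper bounds, Appendix C proves Theorem 4.10, Appendix D proves the lower bounds, and Appendix E treats Matérn kernels. No proof relies on the confidence bound of Kayal et al.

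## 5 Conclusion

We replaced the worst-case regret bound for BOHF by a bound adapted to the utility, and proved a corresponding lower bound for every kernel. For smooth kernels and nondegenerate maxima, the dimension disappears from the exponents of both regret and sample complexity. We leave open the remaining logarithmic gap for general kernels and the design of a practical implementation.

## Appendix A: Facts about the RKHS

Both lemmas in this appendix are standard.

**Lemma A.1.** For nonempty $Z\subset\mathcal X^2$, $\lambda>0$ and $N\ge1$, there are $z_1,\dots,z_N\in Z$ such that, for all $u$ in the RKHS and all $z\in Z$,

$$|u(z)|\le\sqrt{\frac{C_\lambda\Gamma_\lambda(N)}N}\Big(\|u\|+\Big(\lambda^{-1}\sum_iu(z_i)^2\Big)^{1/2}\Big).$$

*Proof.* Let $V_i=I+\lambda^{-1}\sum_{s\le i}\psi(z_s)\otimes\psi(z_s)$ and $\sigma_i^2(z)=\langle\psi(z),V_i^{-1}\psi(z)\rangle\le4$. Choose $z_i$ to maximize $\sigma_{i-1}$ on $Z$. The determinant lemma gives

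$$\sum_i\log\big(1+\sigma_{i-1}^2(z_i)/\lambda\big)\le2\Gamma_\lambda(N).$$

On $[0,4]$ we have $s\le\frac12C_\lambda\log(1+s/\lambda)$. Also $\sigma_N(z)\le\sigma_{i-1}(z_i)$ for every $i$. Hence $N\sigma_N^2(z)\le C_\lambda\Gamma_\lambda(N)$. Finally, $|u(z)|\le\sigma_N(z)\langle u,V_Nu\rangle^{1/2}$. ∎

For the Matérn kernel on $\mathbb R^d$, the squared norm is equivalent to $\int(1+|\omega|^2)^{\nu+d/2}|\hat u(\omega)|^2d\omega$ (Wendland, 2005, Chapter 10). Every element of the RKHS on $\mathcal X$ extends to $\mathbb R^d$ with the same norm, and restriction does not increase the norm.

**Lemma A.2.** For the Matérn kernel, with constants depending on the kernel:

(i) On any ball of radius $h$ there is a polynomial $P$ of degree at most $\lfloor\nu\rfloor$ with $|u-P|\le C\|u\|h^\nu$. If $\nu>1$, then also $|\nabla(u-P)|\le C\|u\|h^{\nu-1}$.

(ii) If $\varphi$ is smooth with compact support and $h\le1$, then $\|\varphi((\cdot-x)/h)\|\le C_\varphi h^{-\nu}$.

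*Proof.* Split $\hat u$ at $|\omega|=1/h$ and apply Cauchy–Schwarz. The high-frequency part is bounded by $C\|u\|h^\nu$. If $\nu>1$, its gradient is bounded by $C\|u\|h^{\nu-1}$.

The derivatives of order $q=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by

$$C\|u\|\Big(\int_{|\omega|\le1/h}|\omega|^{2q-2\nu-d}d\omega\Big)^{1/2}=C\|u\|h^{\nu-q}.$$

Taking $P$ to be the Taylor polynomial of this part proves (i). A change of variables in the Fourier integral proves (ii). ∎

## Appendix B: Proof of the Regret Bound and Sample Complexities

### B.1 Proof of Theorem 4.1

**High-probability event.** Since $1/\dot\mu(s)\ge e^{|s|}$, we have $\operatorname{osc}(f)\le\log\kappa$. Thus Theorem 4.10 applies to the pilot.

If the pilot succeeds, $f$ itself satisfies the constraints of Step 3. So $f_0$ exists and $f-f_0\in\mathcal K$. By (1), $\dot\mu(f(z))$ and $\dot\mu(f_0(z))$ then differ by a factor of at most $e$. Since $1800\ge128\cdot5e$, Theorem 4.10 applies to each later round, conditionally on the past.

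The probability that some estimate fails is at most $\sum_{j\ge0}\delta/((j+1)(j+2))=\delta$. Assume from now on that none fails.

**The candidate sets.** We have $|\Delta_{f_0}-\Delta_f|\le1$. Therefore $x^\star\in\mathcal M_1\subset\mathcal X_{\epsilon_1}$, and $\Delta_f>1$ outside $\mathcal M_1$.

Suppose $x^\star\in\mathcal M_j\subset\mathcal X_{\epsilon_j}$. For $x\in\mathcal M_j$, the number $\max_{x'\in\mathcal M_j}\hat h_j(x',x)$ is within $\epsilon_j/6$ of $\Delta_f(x)$. So $x^\star$ survives, and every survivor has gap at most $\epsilon_j/2=\epsilon_{j+1}$. Every action eliminated in round $j$ has gap in $(\epsilon_j/6,\epsilon_j]$.

**Prices.** These facts and $\epsilon_i\le4$ give, for all $x$,

$$\min(\Delta_f(x),1)\le b_j(x)\le\epsilon_j+6\min(\Delta_f(x),1).$$

By (1),

$$r_f(z)\le p_j(z)\le60\big(r_f(z)+\epsilon_j\big).\tag{5}$$

**Budgets.** Let $w$ resolve scale $\epsilon_j$, and set $n(z)=24^2w(z)\dot\mu(f(z))$. Suppose $u\in\mathcal K$ and $u(a)>\epsilon_j/6$ for some $a\in\mathcal M_j^2$. Then $24u\in\mathcal A_f(\epsilon_j)$, so $\|u\|_n^2=I_f(w,24u)\ge1$. Thus $n$ is admissible in Step 5, and

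$$Q_j\le1800\cdot24^2e\sum_zw(z)p_j(z).\tag{6}$$

Minimizing over $w$ and using (5) gives $Q_j\le Cc_f(\epsilon_j)$.

**Regret in each round.** Count only steps up to time $T$. Step 6 costs at most $\min\{T\epsilon_j,\ \ell_jQ_j+\epsilon_j\}$. By (5), Step 7 costs at most $\ell_jQ_j$. It is reached by time $T$ only if $\ell_jQ_j\le T\epsilon_j$. Round $j$ therefore costs at most

$$2\min\{T\epsilon_j,\ \ell_jQ_j\}+\epsilon_j.$$

**Total regret.** The pilot costs at most $\tau$, and $\sum_{j\ge1}\epsilon_j=8$. This proves (4). The second claim follows because $\sum_{j>J}T\epsilon_j\le1$. ∎

### B.2 Proof of Corollary 4.2

Write $\ell=\ell_J$ and $W=C_\lambda\Gamma_\lambda(T)(48B+\sqrt{\ell/\lambda})^2$. If $W=0$, all utilities are constant and there is no regret.

Otherwise, let $\sqrt{W/T}\le\epsilon\le4$ and $N=\lceil W/\epsilon^2\rceil\le T$. Apply Lemma A.1 to $\mathcal X_\epsilon^2$, and let $w$ put weight $60/\ell$ on each $z_i$, counted with multiplicity.

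If $\|u\|\le48B$ and $I_f(w,u)<1$, then $\sum_iu(z_i)^2\le\ell$. Hence $|u(z)|\le\sqrt{W/N}\le\epsilon$ on $\mathcal X_\epsilon^2$. So $w$ resolves scale $\epsilon$, and

$$\ell c_f(\epsilon)\le120N\epsilon\le120(W/\epsilon+\epsilon).$$

In (4), use this bound when $j\le J$ and $\epsilon_j\ge\sqrt{W/T}$, and use $T\epsilon_j$ otherwise. The geometric sums total at most $C\sqrt{WT}+C$.

It remains to bound the pilot. Let $\lambda$ and $R$ now denote the regularizer and the number of rounds of MR-LPF. Put $\ell'=\log(2R|\mathcal X|/\delta)$ and $N=\lceil\sqrt{T_0}\rceil$. Since $\max\dot\mu=1/4$, the condition defining $T_0$ in Appendix B of Kayal et al. reads

$$\Big(B+\sqrt{\kappa\ell'/\lambda}\Big)\sqrt{C_{\lambda\kappa}\Gamma_{\lambda\kappa}(N)/N}\le\tfrac12.$$

Apply Lemma A.1 to $\mathcal X^2$ with regularizer $\lambda\kappa$, and put weight $1/(\kappa^2\ell')$ on each $z_i$. By the last display, this design is admissible in Step 1. Hence $n_0\le N/(\kappa^2\ell')$. Since $\ell_0\le C\ell'$ and $4+\log^2\kappa\le C\kappa$, we obtain $\tau\le CN$. ∎

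### B.3 Proof of Theorem 4.5(a)

The high-probability event and the analysis of the candidate sets are unchanged. With unit prices, (6) gives $Q_j\le Cm_f(\epsilon_j)$, and round $j$ uses at most $\ell_jQ_j$ duels. The returned action has gap at most $4\xi$, so it is $\xi$-good by (1). ∎

## Appendix C: Proof of Theorem 4.10

**Probes.** Let $\pi_1=\mu(f(z))$ and $\pi_0=1-\pi_1$. Since $\mathbb P(L_i\ge m)=\pi_i^m$,

$$\mathbb EH_{L_i}=\sum_{m\ge1}\frac{\pi_i^m}m=-\log(1-\pi_i),\qquad \mathbb EH_{L_i}^2=\sum_{m\ge1}\pi_i^m\Big(\frac{2H_{m-1}}m+\frac1{m^2}\Big).$$

Thus $\mathbb EY=\log(\pi_1/\pi_0)=f(z)$. The square of the first series is $\sum_m2\pi_i^mH_{m-1}/m$, so

$$\operatorname{Var}H_{L_i}=\sum_m\pi_i^m/m^2\le2\pi_i.$$

Hence $\operatorname{Var}Y\le2(2\pi_0+2\pi_1)=4$. A probe uses $1+L_0+L_1$ duels, and the mean of this number is

$$1+\frac{\pi_0}{\pi_1}+\frac{\pi_1}{\pi_0}\le\frac1{\pi_0\pi_1}=\frac1{\dot\mu(f(z))}.$$

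**Weights.** Let $E=\{u\in\mathbb R^{\mathcal X}:\|u\|_n\le1\}$ and $a\in Z$. Every $u\in\mathcal K\cap E$ has $u(a)\le\zeta$, since otherwise a slightly shrunk copy of $u$ would violate admissibility.

When the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Here both relative interiors contain $0$. So $u(a)=\Lambda_1(u)+\Lambda_2(u)$ for linear functionals with

$$\sup_{\mathcal K}\Lambda_1+\sup_E\Lambda_2\le\zeta.$$

Since $\Lambda_2$ is bounded on $E$, it has the form $\sum_zn(z)\alpha_a(z)u(z)$ with $\|\alpha_a\|_n=\sup_E\Lambda_2$. The symmetry of $\mathcal K$ now gives (2).

**One repetition.** First ignore the budget, and put $u=f-g_0$. By the compound Poisson formulas, (3) has mean $g_0(a)+\sum_zn(z)\alpha_a(z)u(z)$. Its variance is

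$$\frac1{16v}\sum_zn(z)\alpha_a(z)^2\,\mathbb E\big(Y_{z,1}-g_0(z)\big)^2\le\frac{\|\alpha_a\|_n^2}{16}.$$

By (2) and Chebyshev's inequality, its error exceeds $\zeta$ with probability at most $1/16$.

The expected price is at most $16v\sum_zn(z)p(z)/\dot\mu(f(z))\le Q/8$. By Markov's inequality, the budget stops the repetition with probability at most $1/8$. For each $a$, a repetition is therefore accurate with probability at least $3/4$.

**The median.** By Hoeffding's inequality, half or more of the repetitions are inaccurate with probability at most $e^{-\ell/8}$. A union bound over $Z$ finishes the proof. The bound on the price holds by construction. ∎

## Appendix D: Proof of the Lower Bounds

### D.1 Two Preliminary Facts

Fix $u\in\mathcal A_f(\epsilon)$.

**Change of measure.** Let $g=f+su$ with $|s|\le3$. Let $\sigma$ be an almost surely finite stopping time, and let $E$ be an event determined at time $\sigma$. Let $w(z)$ be the expected number of duels of $z$ up to time $\sigma$ under $f$. Lemma 1 of Kaufmann et al. (2016) states that

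$$\sum_zw(z)\operatorname{kl}\big(\mu(f(z)),\mu(g(z))\big)\ge\operatorname{kl}\big(\mathbb P_f(E),\mathbb P_g(E)\big),$$

where $\operatorname{kl}$ is the Bernoulli relative entropy.

By Taylor's theorem for $\log(1+e^{\,\cdot})$ and (1), each divergence on the left is at most $K\dot\mu(f(z))u(z)^2$, where $K=5e^{72}$. Also $\operatorname{kl}(p,q)\ge p\log(1/q)-\log2$. Hence

$$\mathbb P_f(E)\log\frac1{\mathbb P_g(E)}\le K\,I_f(w,u)+\log2.\tag{7}$$

**Separation.** For $s\ge0$, define

$$\Phi(s)=\max_{x,x'}\big[s\,u(x,x')-\Delta_f(x)-\Delta_f(x')\big]=\max(f+su)+\max(f-su)-2\max f.$$

Since $x$ and $x'$ can be exchanged, $\Phi$ is nondecreasing. The definition of $\mathcal A_f(\epsilon)$ gives $\Phi(1)>2\epsilon$ and $\Phi(3)\le72$. For every action $y$,

$$\Delta_{f+su}(y)+\Delta_{f-su}(y)=\Phi(s)+2\Delta_f(y).\tag{8}$$

### D.2 Proof of Theorem 4.3

Put $\Lambda=\log(1/\delta)$ and $\gamma=1/(48K)$, and assume $\Psi\ge4/\gamma$. Let $\epsilon=\epsilon_j$ attain the maximum defining $\Psi$, and set $t=\lfloor\gamma\Psi/\epsilon\rfloor$. Then $1\le t\le T$ and

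$$\gamma\Psi/2\le t\epsilon\le\gamma\Lambda c_f(\epsilon).$$

If $\mathbb P_f(R_f(t)>t\epsilon)>\delta$, take $g=f$. Assume from now on that this probability is at most $\delta$.

**An undetected perturbation.** Let $\sigma$ be the largest time in $\{0,\dots,t\}$ with $R_f(\sigma)\le t\epsilon$. Include the algorithm's random seed in the initial information. Each duel is then determined by the preceding history, so $\sigma$ is a stopping time. By assumption, $\mathbb P_f(\sigma=t)\ge1-\delta$.

The expected allocation $w$ up to time $\sigma$ satisfies

$$\sum_zw(z)\big(r_f(z)+\epsilon\big)\le2t\epsilon\le2\gamma\Lambda c_f(\epsilon).$$

Since $c_f(\epsilon)>0$, the allocation $w/(3\gamma\Lambda)$ does not resolve scale $\epsilon$. So some $u\in\mathcal A_f(\epsilon)$ has $K\,I_f(w,u)<\Lambda/16$.

**Localization.** Let $L=J+3$ and $s_i=(1+1/L)^i\in[1,3]$ for $0\le i\le L$. If $\Phi(s_{i+1})>2\Phi(s_i)$ for every $i<L$, then $72>2^L\cdot2\epsilon_J=128$, which is false. Choose $i$ with $\Phi(s_{i+1})\le2\Phi(s_i)$, and set

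$$\eta=\Phi(s_i)\in[2\epsilon,72],\qquad g_\pm=f\pm s_iu.$$

Then $\|g_\pm-f\|\le144B$, and (8) gives $\Delta_{g_\pm}\le2\Delta_f+\eta$.

The definition of $\Phi(s_{i+1})$ gives $s_{i+1}|u(x,x^\star)|\le\Delta_f(x)+2\eta$. Therefore

$$\Delta_{g_\pm}(x)\ge\Delta_f(x)-s_i|u(x,x^\star)|\ge\frac{\Delta_f(x)}{L+1}-2\eta.$$

Thus $\operatorname{dist}(f,g_\pm)\le2\eta$.

**Regret.** By (8) and the subadditivity of $\rho$, every trajectory satisfies $R_{g_+}(t)+R_{g_-}(t)\ge t\rho(\eta)$. So, for one $g\in\{g_+,g_-\}$, the event

$$E=\{\sigma=t,\ R_g(t)\ge t\rho(\eta)/2\}$$

has $\mathbb P_f(E)\ge1/4$. If $\mathbb P_g(E)\le\delta$, then (7) gives $\Lambda/4\le\Lambda/16+\log2$. This contradicts $\Lambda\ge8\log2$, so $\mathbb P_g(E)>\delta$.

Finally, (1) and $\eta\le72$ give $\rho(\eta)\ge\eta/360$, while

$$t\eta\ge t\epsilon+\tfrac14t\operatorname{dist}(f,g)\ge\tfrac12\gamma\Psi+\tfrac14t\operatorname{dist}(f,g).\qquad∎$$

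### D.3 Proof of Theorem 4.5(b)

Let $w$ be the expected allocation at $f$ up to the halting time. We may assume that its mass is finite.

Take any $u\in\mathcal A_f(\epsilon)$. By (8), every action has gap greater than $\epsilon$ for $f+u$ or for $f-u$. Also $\rho(\epsilon)\ge\epsilon/20>\xi$. So, for one $g\in\{f+u,f-u\}$, the output fails to be $\xi$-good for $g$ with $\mathbb P_f$-probability at least $1/2$.

The same event has $\mathbb P_g$-probability at most $\delta$. By (7), $K\,I_f(w,u)\ge\frac14\log(1/\delta)$. Since $u$ was arbitrary, $4Kw/\log(1/\delta)$ resolves scale $\epsilon$, and its mass is at least $m_f(\epsilon)$. ∎

### D.4 Proof of Proposition 4.4

Let $\eta=e^{-B/40}$. In $\mathbb R^2$, take

$$x_0=0,\quad x_1=(2\eta/B,\,0),\quad x_2=(0,\tfrac18),\quad x_3=(\tfrac18,\tfrac12),\qquad f_\pm(x)=\tfrac B2\big(\pm x^{(1)}-x^{(2)}\big).$$

The four utilities are $0$, $\pm\eta$, $-B/16$ and $(\pm1-4)B/16$. For large $B$, the set $\mathcal X_\epsilon$ is a singleton if $\epsilon<\eta$, and it equals $\{x_0,x_1\}$ if $\eta\le\epsilon\le4$.

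If $u(x)=\langle\theta,x\rangle$ has $\operatorname{osc}(u)\le24$, then $|\theta_2|\le192$ and $|\theta_1+4\theta_2|\le192$. Hence $|u(x_1,x_0)|\le1920\eta/B\le4\eta$ for large $B$. So $\mathcal A_{f_\pm}(\epsilon)$ is empty and $c_{f_\pm}\equiv0$.

For the lower bound, use $\operatorname{kl}(\mu(s),\mu(s'))\le(\mu(s)-\mu(s'))(s-s')$. A duel between $x_0$ and $x_1$ has divergence at most $\eta^2$ between the two models. For any other two distinct actions, the utility differences have the same sign in both models and magnitude at least $B/20$. Their divergence is thus at most $B\eta^2$.

At $T=\lfloor1/(2B\eta^2)\rfloor$, Pinsker's inequality bounds the total variation distance between the two trajectory laws by $1/2$. Every trajectory has $R_{f_+}(T)+R_{f_-}(T)\ge T\rho(\eta)$. One model therefore has regret at least $T\rho(\eta)/2\ge c/(B\eta)$ with probability at least $1/4$. ∎

## Appendix E: Proofs for Matérn Kernels

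### E.1 Proof of Proposition 4.6

The middle inequality follows from the definitions.

**Upper bound.** Let $q$ be the dimension of the polynomials of degree at most $\lfloor\nu\rfloor$. Let $h=\theta\epsilon^{1/\nu}$. Choose the constant $\theta$ so small that the error in Lemma A.2(i) is at most $\epsilon/(q+1)$ whenever $\|u\|\le48B$. Cover $\mathcal X_\epsilon$ by at most $CN_f(\epsilon)$ balls of radius $h$.

Let $S$ be the intersection of one ball with $\mathcal X_\epsilon$, and take a basis of the polynomials restricted to $S$. Choose points $y_i\in S$, at most $q$ of them, that maximize the absolute determinant of the evaluation matrix. These form a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, $|P(x)|\le\sum_i|P(y_i)|$ for each such polynomial $P$ and each $x\in S$.

Apply this to the polynomial approximating $u-u(x^\star)$. For $\|u\|\le48B$ and $x\in S$, we get

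$$|u(x,x^\star)|\le\epsilon+\sum_i|u(y_i,x^\star)|.$$

For every ball, put weight $60q^2/\epsilon^2$ on each pair $(y_i,x^\star)$. If $I_f(w,u)<1$, each term of the sum is at most $\epsilon/q$. Hence $|u(z)|\le4\epsilon$ on $\mathcal X_\epsilon^2$. So $w$ resolves scale $\epsilon$, at cost at most $CN_f(\epsilon)/\epsilon$.

**Lower bound.** We use bumps, as in Scarlett et al. (2017). Fix a smooth $\varphi$ supported in the open ball of radius $1/2$, with $0\le\varphi\le\varphi(0)=1$. Let $h=\Theta\epsilon^{1/\nu}$ for a large constant $\Theta$.

Choose $h$-separated points $x_1,\dots,x_m\in\mathcal X_\epsilon$ with $m\ge cN_f(\epsilon)$. If $m=1$ or $h>1$, then $N_f(\epsilon)\le C$ and there is nothing to prove.

Otherwise, Lemma A.2(ii) shows that $u_i=5\epsilon\,\varphi((\cdot-x_i)/h)$ belongs to $\mathcal A_f(\epsilon)$. These functions are nonnegative and have disjoint supports, so $\sum_iu_i(z)^2\le50\epsilon^2$ for every pair $z$. Summing the constraints $I_f(w,u_i)\ge1$ gives $m\le13\epsilon^2\sum_zw(z)$. ∎

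### E.2 Proof of Corollary 4.7

For small $\epsilon\ge\underline\epsilon$, we have $f(x^\circ)-\max_{\mathcal X}f\le C\underline\epsilon^2\le\epsilon$. Hence

$$\mathcal X\cap\operatorname{Ball}\big(x^\circ,\sqrt{\epsilon/A}\big)\subset\mathcal X_\epsilon\subset\operatorname{Ball}\big(x^\circ,\sqrt{2\epsilon/a}\big),$$

and $N_f(\epsilon)\asymp\epsilon^{-\alpha}$. For $\nu<2$, Proposition 4.6 now gives both estimates. For $\nu\ge2$, it gives $c_f(\epsilon)\le C/\epsilon$ and $m_f(\epsilon)\le C/\epsilon^2$.

**Lower bounds for $\nu\ge2$.** Fix a smooth compactly supported $\chi$ that equals the first coordinate on the unit ball. For a large constant $\Theta$, set

$$h=\Theta\epsilon^{1/(2\nu-2)}\ge\sqrt{\epsilon/A},\qquad u(x)=5\sqrt{A\epsilon}\;h\,\chi\big((x-x^\circ)/h\big).$$

For small $\epsilon$, Lemma A.2(ii) gives $\|u\|\le C\Theta^{1-\nu}\le48B$. Also $\operatorname{osc}(u)\le C\sqrt\epsilon\,h\le24$. The inner ball above contains two grid points whose first coordinates differ by at least $\sqrt{\epsilon/A}$. Hence $u\in\mathcal A_f(\epsilon)$.

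The bound on $\operatorname{osc}(u)$ gives

$$m_f(\epsilon)\ge\frac c{\epsilon h^2}\ge c\,\epsilon^{-\nu/(\nu-1)}.$$

Moreover, $|u(x)|\le C\sqrt\epsilon\,\|x-x^\circ\|$ and $\|x-x^\circ\|^2\le C(\min(\Delta_f(x),1)+\epsilon)$. By (1),

$$u(z)^2\le C\epsilon\big(r_f(z)+\epsilon\big).$$

This gives $c_f(\epsilon)\ge c/\epsilon$. It also shows that $u(z)^2\le C\epsilon^2$ on $\mathcal X_\epsilon^2$, which proves the first claim of Remark 4.8.

**Upper bound on $m_f$ for $\nu>2$.** Let $h=\theta\epsilon^{1/(2\nu-2)}$ for a small constant $\theta$. For small $\epsilon$, the ball $\mathcal B=\operatorname{Ball}(x^\circ,h)$ lies in the cube and satisfies $\mathcal X_\epsilon\subset\mathcal X\cap\mathcal B\subset\mathcal X_4$.

Choose a product array of $(\lfloor\nu\rfloor+1)^d$ grid points $y_i\in\mathcal B$, equally spaced at a distance of order $h$. By scaling and equivalence of norms, every polynomial $P$ of degree at most $\lfloor\nu\rfloor$ satisfies

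$$\sup_{\mathcal B}|\nabla P|\le Ch^{-1}\max_i|P(y_i)|.$$

Put weight $60h^{-2\nu}$ on each pair $(y_i,x^\star)$. Suppose $\|u\|\le48B$ and $I_f(w,u)<1$. Then $|u(y_i,x^\star)|\le h^\nu$ for all $i$.

Apply the last display to the polynomial approximating $u-u(x^\star)$. With Lemma A.2(i), this gives $\sup_{\mathcal B}|\nabla u|\le Ch^{\nu-1}$, where $C$ does not depend on $\theta$. For $\theta$ small enough, every $z\in\mathcal X_\epsilon^2$ therefore satisfies

$$|u(z)|\le C\sqrt\epsilon\,h^{\nu-1}=C\theta^{\nu-1}\epsilon\le4\epsilon.$$

So $w$ resolves scale $\epsilon$, and $m_f(\epsilon)\le Ch^{-2\nu}=O(\epsilon^{-\nu/(\nu-1)})$.

**The rates.** At scales bounded away from zero, Proposition 4.6 bounds $c_f$ and $m_f$ by constants.

For the pilot, cover the cube by a bounded number of cells, on each of which every $u$ with $\|u\|\le B$ varies by at most $1/8$. This is possible because $k$ is continuous. Pick one grid point in each cell that meets $\mathcal X$, and put weight $16$ on every pair of chosen points. If $u(z)>1/2$ for some $z$, then $u$ exceeds $1/4$ on a chosen pair, so this design is admissible. Thus $n_0=O(1)$ uniformly in the mesh, and $\tau=O(\ell_0)$ for fixed $\kappa$.

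Finally, $\log|\mathcal X|=O(\log(1/\underline\epsilon))$. The sum in (4) is geometric on both sides of $\epsilon\asymp(\log T/T)^{1/(2+\alpha)}$, and the same scale determines $\Psi_f(T,\log T)$. The sum in Theorem 4.5(a) is dominated by its last term, and Theorem 4.5(b) applies with $\epsilon=21\xi$. These observations give the stated rates. ∎
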